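# Adapting to unknown smoothness in contextual bandits with adversarial contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax-optimal algorithms for nonparametric contextual bandits must be told the smoothness of the rewards. Known ways of removing this requirement assume i.i.d. contexts and self-similar rewards. We determine what is possible when an adversary chooses the contexts. If the context sequence is fixed in advance, adaptation is free up to logarithmic factors: one polynomial-time algorithm has regret $\widetilde O(T^{(\beta+d)/(2\beta+d)})$ for every Hölder exponent $\beta$ in a bounded range, where $d$ is the dimension and $T$ is the horizon. This follows from an oracle inequality over any finite family of kernels, which also gives regret $\widetilde O(\sqrt{d_*T})$ for linear rewards of unknown dimension $d_*$. If the contexts may react to past feedback, adaptation is impossible between any two exponents, even with two arms, and we identify the exact Pareto frontier. The two adversaries are equally hard when the smoothness is known, and polynomially separated when it is not.

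## 1 Introduction

In the *contextual bandit problem*, a learner repeatedly observes a context, selects one of $K$ arms, and sees the reward of that arm alone. Its nonparametric version assumes only that the mean rewards are $\beta$-Hölder functions of a context in $[0,1]^d$. For constant $K$, the minimax regret is $T^{\zeta(\beta)}$ up to logarithmic factors, where
$$\zeta(\beta):=\frac{\beta+d}{2\beta+d}$$
(Lu et al., 2010; Rigollet and Zeevi, 2010; Slivkins, 2014; Hu et al., 2022). This rate needs no probability model for the contexts. It is attainable when they are seasonal, arrive in bursts, or are chosen by an adversary.

Algorithms that attain it do need to know $\beta$. Too small a value wastes exploration, while too large a value can discard an arm in the very regions where it is best. Gur et al. (2022) proved that the faster rates available under a margin condition cannot, in general, be attained adaptively. Positive results have relied on *self-similarity*, a lower bound on approximation error that allows $\beta$ to be estimated, together with i.i.d. contexts. This leaves a basic question.

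> **Question 1.** *Can one algorithm attain regret $\widetilde O(T^{\zeta(\beta)})$ for all $\beta$ simultaneously, with no distributional assumption on the contexts and no self-similarity?*

Question 1 is a nonparametric instance of the model selection problem posed by Foster, Krishnamurthy and Luo (2020). It has two readings. An *oblivious* adversary fixes the contexts before play begins. A *reactive* adversary, often called adaptive, chooses each context after seeing the earlier actions and rewards. The distinction does not affect the minimax exponent when $\beta$ is known.

> **Question 2.** *Does the cost of not knowing $\beta$ depend on which adversary chooses the contexts?*

### 1.1 Our contributions

We answer both questions.

- **Against oblivious contexts, adaptation is free.** We construct a sequential test that detects an error of order $\sqrt D$ in a forecaster when the rewards have complexity $D$. It works on every fixed context sequence. Using it to tune the exploration rate gives an oracle inequality over arbitrary kernels, which need be neither nested nor well specified (Theorem 1). This yields adaptation to smoothness, intrinsic dimension, relevant covariates, linear dimension and RKHS norm (Corollaries 1 and 2).
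- **Against reactive contexts, adaptation is impossible.** We construct an adversary that makes a mixture of rough instances exactly indistinguishable from a constant instance. It uses two arms and does not know the reward function. The resulting trade-off is tight (Theorem 2).

### 1.2 Related work

We group earlier work by how it deals with the unknown model.

**Smoothness estimation.** Qian and Yang (2016), Gur et al. (2022), Cai et al. (2024) and Ma and Cai (2025) adapt under self-similarity and i.i.d. contexts. The impossibility theorem of Gur et al. concerns classes with a positive margin exponent. We impose no margin condition, so their theorem is consistent with ours.

**Aggregation.** EXP4 with a prior (Auer et al., 2002), corralling (Agarwal et al., 2017) and regret balancing (Pacchiano et al., 2020) all have versions for adversarial contexts. Their guarantees trade one class against another. For example, regret $\widetilde O(\sqrt T)$ on constant rewards comes with a bound of order at least $d\sqrt T$ on $d$-dimensional linear rewards. Foster, Gentile, Mohri and Zimmert (2020) adapt to the misspecification of a single model whose complexity is known.

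**Misspecification tests.** The closest techniques come from linear model selection with i.i.d. contexts. Chatterji et al. (2020) obtain optimal rates when the features of every arm are well conditioned. Foster et al. (2019) obtain $d^{1/3}T^{2/3}$ under an averaged condition, using quadratic estimators of explained variance (Dicker, 2014; Kong and Valiant, 2018). Muthukumar and Krishnamurthy (2022) threshold the eigenvalues of the covariance estimate and obtain $d^{1/6}T^{5/6}$, without conditioning assumptions, for the choice between constant and linear rewards. Our test takes the off-diagonal quadratic statistic from Foster et al., and the use of a regularized inverse covariance in that statistic from Muthukumar and Krishnamurthy. Both papers estimate a population covariance, which does not exist in our setting.

Finally, lower bounds for adaptation are known when the action set is large (Locatelli and Carpentier, 2018; Hadiji, 2019; Zhu and Nowak, 2022). Marinov and Zimmert (2021) give lower bounds for general policy classes and for reactively chosen losses. The frontier in Theorem 2 has the form that Hadiji found for continuum-armed bandits. Here it arises with two arms and a fixed reward function.

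## 2 Setup

**Notation.** We write $[n]=\{1,\dots,n\}$, and use $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive constants that may change between lines. The notation $\widetilde O$ hides logarithmic factors. In statements about Hölder classes, it also hides factors that depend on the dimension and the smoothness range.

### 2.1 The contextual bandit problem with adversarial contexts

The horizon $T$ is known, and $2\le K\le T$. In round $t$ the learner sees a context $x_t$, selects $A_t\in[K]$, and receives $Y_t\in[0,1]$. Given the past and $(x_t,A_t)$, the reward has a law that depends only on $(x_t,A_t)$, with mean $f(x_t,A_t)$. The regret is
$$R_T:=\mathbb E\sum_{t=1}^T\Big(\max_a f(x_t,a)-f(x_t,A_t)\Big).$$

Contexts are *oblivious* if $x_1,\dots,x_T$ is a deterministic sequence unknown to the learner. By conditioning, this covers any context process that is generated independently of the interaction. Contexts are *reactive* if $x_t$ may be a function of $(x_s,A_s,Y_s)_{s<t}$.

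For contexts in $[0,1]^d$, we write $f\in\Sigma(\beta,L)$ if for every arm $a$ and point $z$ there is a polynomial $P$ of degree less than $\beta$ with
$$|f(x,a)-P(x)|\le L\|x-z\|_\infty^\beta\qquad\text{for all }x\in[0,1]^d.$$

Our upper bound applies more generally. The learner is given $M$ feature maps $\phi_m(x,a)$, with values in Hilbert spaces $\mathcal H_m$. For an oblivious sequence, let $\mathbf K_m$ be the $KT\times KT$ Gram matrix of the vectors $\phi_m(x_t,a)$. The *complexity* of the instance under model $m$ is
$$D_m:=\log\det(\mathbf I+\mathbf K_m)+\min_{\theta\in\mathcal H_m}\Big\{\|\theta\|^2+\sum_{t=1}^T\max_a\big(f(x_t,a)-\langle\theta,\phi_m(x_t,a)\rangle\big)^2\Big\}.\tag{1}$$
Its terms measure effective dimension, norm and misspecification. The learner knows none of them. We set $D:=\min_mD_m$ and $\ell:=\log(2KMT)$.

### 2.2 Meta-algorithm and its standard components

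**Forecasts.** For each $m$, run ridge regression with features $\phi_m$ and penalty $\|\theta\|^2$, and clip its predictions to $[0,1]$. Average these $M$ predictions with weights proportional to $\exp(-\tfrac12\,\text{cumulative squared loss})$. Call the result $\hat y_t(a)$, and let
$$r_t(a):=f(x_t,a)-\hat y_t(a)$$
be its error.

**Actions.** We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Let $\hat a_t$ maximize $\hat y_t$. For a parameter $\eta>0$, set
$$p_t(a):=\frac1{K+\eta(\hat y_t(\hat a_t)-\hat y_t(a))}\quad(a\ne\hat a_t),\qquad p_t(\hat a_t):=1-\sum_{a\ne\hat a_t}p_t(a).\tag{2}$$

The usual analysis bounds the regret by a constant times
$$\frac{KT}\eta+\eta\,\mathbb E\sum_{t,a}p_t(a)r_t(a)^2.\tag{3}$$
The expectation in (3) is $\widetilde O(D+1)$. A learner who knew $D$ could therefore tune $\eta$ and obtain regret $\widetilde O(\sqrt{KT(D+1)})$. Algorithm 1 instead maintains a guess $G$ of the forecast error, and doubles it when a test refutes it.

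> **Algorithm 1: Audited inverse gap weighting.** Start with $G=1$. In each round $t$:
>
> 1. Compute $\hat y_t$, and compute $p_t$ from (2) with $\eta=\sqrt{KT/G}$.
> 2. Play $A_t\sim p_t$ and observe $Y_t$.
> 3. Toss a fair coin. On heads, $t$ is a *learning round*, and its data go only to the forecaster. On tails, $t$ is an *audit round*, and its data go only to the tests.
> 4. If any test raises an alarm, double $G$ and reset all tests.

A *stage* is a maximal sequence of rounds with the same $G$. The forecaster is never reset.

## 3 Main results

We first specify the tests and state the guarantee for oblivious contexts. We then turn to reactive contexts.

### 3.1 Free adaptation under oblivious contexts

Initially $\eta=\sqrt{KT}$. By (3), we can afford to overlook a forecast error of order $\sqrt D$, but not one of order $D$. Fitting a richer model and comparing losses has accuracy only of order $D$, because that model must first be learned.

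We instead correlate each observed residual with a ridge prediction made from earlier residuals. The prediction can be very noisy, but its noise contributes only about $\sqrt D$ to the accumulated correlation. Three choices make this work on an arbitrary sequence.

- **Separate data.** Within a stage, the forecasts do not depend on the outcomes of audit rounds. After conditioning on the learning rounds, each test faces a fixed design.
- **Separate probability levels.** We run a different test for each dyadic range of $p_t(a)$. Approximation error on frequently played arms then cannot hide forecast error on rarely played arms.
- **Capped leverage.** We down-weight rounds that have large leverage, which controls the tails caused by importance weighting. He et al. (2022) use similar weights against corruptions.

Let $\mathcal Q:=\{2^{-j}: j\ge0,\ 2^j\le2\sqrt{KT}\}$. We say that arm $a$ has *level* $q$ in round $t$ if $p_t(a)\in(q/2,q]$. Since $p_t(a)\ge1/(K+\eta)\ge1/(2\sqrt{KT})$, every arm has exactly one level in $\mathcal Q$. Let $\Lambda:=c_0\ell^2$, where $c_0$ is a sufficiently large universal constant. We run the following test for every $(m,q)\in[M]\times\mathcal Q$.

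> **Algorithm 2: Audit$(m,q)$.** On the space $\mathcal H_m\oplus\mathbb R$, start with $\mathbf V=\mathbf I$ and $\mathbf b=0$. Set $S=0$ and $\Gamma=1$. In each audit round $t$:
>
> 1. Form the linear map $\widetilde{\boldsymbol\Psi}_t:\mathcal H_m\oplus\mathbb R\to\mathbb R^K$. Its row $a$ is $\sqrt{p_t(a)/q}\,\big(\phi_m(x_t,a),\hat y_t(a)\big)$ if $a$ has level $q$, and zero otherwise.
> 2. Let $w_t$ be the largest number in $(0,1]$ such that $\boldsymbol\Psi_t:=\sqrt{w_t}\,\widetilde{\boldsymbol\Psi}_t$ satisfies
> $$\lambda_t:=\operatorname{tr}(\boldsymbol\Psi_t\mathbf V^{-1}\boldsymbol\Psi_t^\top)\le\min\{1,q\sqrt\Gamma\}.$$
> 3. Define $\boldsymbol\xi_t\in\mathbb R^K$ by $\xi_t(a):=\sqrt{w_t/p_t(a)}\,(Y_t-\hat y_t(a))$ if $a=A_t$ and $a$ has level $q$, and $\xi_t(a):=0$ otherwise.
> 4. Add $\boldsymbol\xi_t^\top\boldsymbol\Psi_t\mathbf V^{-1}\mathbf b$ to $S$. Then add $\boldsymbol\Psi_t^\top\boldsymbol\xi_t$ to $\mathbf b$, add $\boldsymbol\Psi_t^\top\boldsymbol\Psi_t$ to $\mathbf V$, and add $\lambda_t$ to $\Gamma$.
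> 5. Raise an alarm if $S>G+\Lambda\sqrt\Gamma$.

The operator $\mathbf V$ uses the features of all arms at level $q$, whether or not they were played. Appending $\hat y_t(a)$ as a feature makes the error $r_t(a)$ approximately linear whenever $f$ is, although the forecaster changes over time. All computations reduce to Gram matrices of size at most $KT$. The running time is therefore polynomial in $K$, $M$ and $T$, given the kernel values.

**Theorem 1.** *For every oblivious context sequence, every reward function and every family of $M$ feature maps, Algorithm 1 with the tests of Algorithm 2 satisfies*
$$R_T\le C\,\ell^3\sqrt{KT\Big(\ell+\min_{m\in[M]}D_m\Big)},$$
*where $C$ is a universal constant.*

The proof is in Appendix A. Up to logarithms, the bound equals what (3) gives when the best model and its complexity are known in advance. Taking piecewise polynomials as features answers Question 1 for oblivious contexts.

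**Corollary 1.** *Fix $d$, $K$ and $\bar\beta$. One polynomial-time algorithm, given only these numbers and $T$, has the following guarantees on every oblivious sequence in $[0,1]^d$.*

*(a) If $f\in\Sigma(\beta,L)$ with $\beta\le\bar\beta$, then*
$$R_T=\widetilde O\big(\sqrt T+L^{d/(2\beta+d)}\,T^{\zeta(\beta)}\big).$$

*(b) If, in addition, the contexts meet $O(h^{-d_0})$ dyadic cubes of side $h$ for every dyadic $h$, where $d_0\ge1$, then (a) holds with $d_0$ in place of $d$ in both exponents.*

*(c) Suppose that around every $z$, each $f(\cdot,a)$ is within $\sum_{i\in J}|x_i-z_i|^{\beta_i}$ of a polynomial of degree less than $\bar\beta$, for an unknown set $J\subseteq[d]$ and unknown $\beta_i>0$. Then $R_T=\widetilde O(T^{(1+\sigma)/(2+\sigma)})$, where $\sigma=\sum_{i\in J}1/\beta_i$.*

One coordinate of the context may be $t/T$. Part (c) thus also covers rewards that drift with unknown smoothness in time.

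**Corollary 2.** *Let the contexts be oblivious, and let all feature vectors have norm at most one.*

*(a) Given $M$ finite-dimensional feature maps, one algorithm has regret $\widetilde O(\sqrt{Kd_*T})$ whenever $f=\langle\theta,\phi_m\rangle$ for some map of dimension $d_*$ and some $\|\theta\|\le T$.*

*(b) Given $M$ kernels, one algorithm has regret*
$$\widetilde O\Big(\sqrt{KT\big(1+\log\det(\mathbf I+\mathbf K_m/\alpha)+\alpha\|f\|_{\mathcal H_m}^2\big)}\Big)$$
*simultaneously for all $\alpha\in[T^{-2},1]$ and all $m$ whose RKHS contains $f$.*

For constant $K$, part (a) matches the known-dimension rate of Chu et al. (2011). Both corollaries are proved in Appendix B. Table 1 compares them with earlier guarantees.

| Approach | Contexts | Further condition | Unknown $\beta$ | Unknown linear dimension $d$ |
|---|---|---|---|---|
| Gur et al. (2022) | i.i.d. | density bounds, self-similarity | minimax rate | – |
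| Foster et al. (2019) | i.i.d. | eigenvalue bound | – | $d^{1/3}T^{2/3}$ |
| Muthukumar and Krishnamurthy (2022) | i.i.d. | constant versus linear | – | $d^{1/6}T^{5/6}$ |
| EXP4 with a prior | reactive | none | trade-off (4) | $d\sqrt T$ |
| **Algorithm 1** | **oblivious** | **none** | $T^{\zeta(\beta)}$ | $\sqrt{dT}$ |

*Table 1: Regret without knowledge of the model, omitting logarithms and dependence on $K$. Our results assume bounded rewards.*

### 3.2 The price of adaptation under reactive contexts

A reactive adversary can defeat Algorithm 2 by choosing contexts at which its ridge prediction is zero. The same strategy, applied to a posterior mean, defeats every algorithm.

Let $K=2$ and fix a policy. We consider its worst-case regret against reactive contexts over three classes:

- $R^{\rm const}$, over reward functions that do not depend on the context;
- $R^\beta$, over $\Sigma(\beta,L)$;
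- $R^{\rm lin}$, over $f(x,a)=\mu_a+\langle\theta,x^a\rangle$ with $\|\theta\|\le\sqrt d$. Here a context consists of two vectors $x^1,x^2$ in the unit ball of $\mathbb R^d$, and $f$ takes values in $[0,1]$ on the contexts that can occur.

Fix $d$, $L>0$ and a nonempty set $\mathcal B\subseteq(0,\bar\beta]$. Call $\vartheta:\mathcal B\to[0,1]$ *attainable* if there are policies, one for each horizon, with $R^\beta\le T^{\vartheta(\beta)+o(1)}$ for every $\beta\in\mathcal B$.

**Theorem 2.** *The following hold for two arms and reactive contexts.*

*(a) There is $c=c(\beta,d,L)>0$ such that every policy with $R^\beta\le cT$ has $R^{\rm const}\ge c\,(T/R^\beta)^{1+d/\beta}$.*

*(b) A function $\vartheta$ is attainable if and only if, for some $s\in[1/2,1]$,*
$$\vartheta(\beta)\ge\max\Big\{s,\ 1-\frac{s\beta}{\beta+d}\Big\}\qquad\text{for all }\beta\in\mathcal B.\tag{4}$$

*(c) There is a universal $c>0$ such that, for $d\ge2$, every policy with $R^{\rm lin}\le cT$ has $R^{\rm const}R^{\rm lin}\ge c\,dT$.*

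The proof is in Appendix C. By part (a), a policy that is minimax optimal for one exponent $\beta$ suffers regret of order $T^{\zeta(\beta)}$ even on constant rewards. It is therefore suboptimal for every larger exponent.

For example, take $d=1$. Against oblivious contexts, one algorithm attains $\widetilde O(T^{2/3})$ on Lipschitz rewards and $\widetilde O(T^{3/4})$ on $\tfrac12$-Hölder rewards. Against reactive contexts, the first guarantee forces regret $T^{7/9-o(1)}$ on the second class. This answers Question 2. Part (c) shows that the pair $(\sqrt T,d\sqrt T)$ obtained by aggregation cannot be improved against reactive contexts, even with two arms.

## 4 Discussion and future work

For a fixed number of arms, minimax adaptation needs neither self-similarity nor a distribution on the contexts. It can fail once the contexts depend on the feedback.

Several questions remain. Our bound inherits the factor $\sqrt K$ of inverse gap weighting, and we have not determined the best adaptive dependence on $K$. We do not treat the faster rates available under margin conditions. The policy attaining (4) is not computationally efficient. Finally, our lower-bound adversary uses past rewards, so the frontier for an adversary that sees only past actions is not determined here.

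## Appendix A. Proof of Theorem 1

The main step is a guarantee for one test on a fixed design. The standard facts that we use are collected in Appendix D.

**Lemma 1.** *Run Audit$(m,q)$ on a fixed set of rounds. Suppose that $\hat y_t$ and $p_t$ are deterministic, that $A_t\sim p_t$, and that the pairs $(A_t,Y_t)$ are independent. Let $S$ and $\Gamma$ be the final values, and define*
$$E:=\sum_t\ \sum_{a\text{ of level }q}w_t\,p_t(a)\,r_t(a)^2.$$

*(i) With probability at least $1-3e^{-5\ell}$,*
$$\tfrac14E-q(1+KD_m)-\Lambda\sqrt\Gamma\ \le\ S\ \le\ 4E+\Lambda\sqrt\Gamma.$$

*(ii) Deterministically, $\Gamma\le3(D_m+\ell)$, and at most $\sqrt{T\Gamma}+3\sqrt\Gamma/q$ rounds have $w_t<1$.*

We derive the theorem from the lemma and then prove the lemma.

### A.1 From Lemma 1 to the regret bound

Let $a_t^*$ be an optimal arm at $x_t$, and let $\mathcal A$ be the set of audit rounds. Define
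$$\mathrm{reg}_t:=\sum_ap_t(a)\big(f(x_t,a_t^*)-f(x_t,a)\big),\qquad \mathcal E:=\sum_{t\in\mathcal A}\sum_ap_t(a)r_t(a)^2.$$
The coin of round $t$ is independent of $(p_t,\hat y_t,A_t)$. Hence
$$R_T=2\,\mathbb E\sum_{t\in\mathcal A}\mathrm{reg}_t,\qquad \mathbb E\,\mathcal E=\mathbb E\sum_{t\notin\mathcal A}r_t(A_t)^2\le D+2\log M,\tag{5}$$
where the inequality is Lemma 5.

*Step 1: the good event.* Generate each round from its coin, a uniform variable used to draw the action, and a vector of potential rewards. Because the contexts are oblivious, these objects can be drawn in advance, all independently.

Condition on the history at the start of a stage. Consider the continuation of that stage to time $T$ with all alarms ignored. Condition further on all remaining coins, and on the uniform variables and rewards of the remaining learning rounds. In this continuation, every $\hat y_t$ and $p_t$ is now deterministic. The pairs $(A_t,Y_t)$ of the audit rounds remain independent, with $A_t\sim p_t$. Lemma 1 therefore applies to every test and every prefix of the audit rounds.

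The actual stage coincides with this continuation up to and including its first alarm. There are at most $T$ stages, $T$ prefixes per stage and $M|\mathcal Q|$ tests, and $|\mathcal Q|\le2\ell$. By a union bound, Lemma 1(i) holds for all tests at all times, except with probability
$$6\ell MT^2e^{-5\ell}\le1/T.$$
We work on this event in Steps 2 and 3.

*Step 2: the guess does not grow too far.* An alarm implies $G<4E\le4\mathcal E$. The final guess therefore satisfies
$$G_{\max}\le\max\{1,8\mathcal E\}\le8T.\tag{6}$$
In particular, there are at most $C\ell$ stages.

*Step 3: regret within a stage.* Fix $m$ with $D_m=D$, and write $\bar D:=D+\ell$. Consider a stage with guess $G$. Let $I$ be its set of audit rounds, omitting the round of the alarm if there is one. Let $E_q$ be the quantity $E$ for Audit$(m,q)$ on $I$. No alarm is raised during $I$, so Lemma 1 gives
$$E_q\le G^++qB,\qquad\text{where } G^+:=4G+8\Lambda\sqrt{3\bar D},\quad B:=4(1+KD).\tag{7}$$

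Let $I_0\subseteq I$ contain the rounds in which $w_t=1$ in Audit$(m,q)$ for every $q$. By Lemma 1(ii) and $\sum_{q\in\mathcal Q}1/q\le4\sqrt{KT}$,
$$|I\setminus I_0|\le C\ell\sqrt{KT\bar D}.\tag{8}$$

Write $\hat\Delta_t(a):=\hat y_t(\hat a_t)-\hat y_t(a)$. From (2), we have $\sum_ap_t(a)\hat\Delta_t(a)\le K/\eta$, and $1/p_t(a)\le K+\eta\hat\Delta_t(a)$ for every $a$. Moreover,
$$f(x_t,a_t^*)-f(x_t,a)=r_t(a_t^*)-r_t(a)+\hat\Delta_t(a)-\hat\Delta_t(a_t^*).$$
Averaging over $a\sim p_t$ gives
$$\mathrm{reg}_t\le\frac{2K}\eta+\sum_ap_t(a)|r_t(a)|+\Big(|r_t(a_t^*)|-\frac1{\eta\,p_t(a_t^*)}\Big).\tag{9}$$

We sum (9) over $I_0$. By Cauchy–Schwarz, (7) and $\sum_qq\le2$, the middle term contributes at most
$$\sqrt{T\textstyle\sum_qE_q}\le\sqrt{T|\mathcal Q|G^+}+\sqrt{2TB}\le\frac T\eta+\eta|\mathcal Q|G^++\sqrt{2TB}.$$

For the last term, let $n_q$ count the rounds of $I_0$ in which $a_t^*$ has level $q$. Over these rounds, $\sum r_t(a_t^*)^2\le2E_q/q$. They contribute at most
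$$\sqrt{\frac{2n_qE_q}q}-\frac{n_q}{\eta q}\le\Big(\sqrt{\frac{2n_qG^+}q}-\frac{n_q}{\eta q}\Big)+\sqrt{2n_qB}\le\frac{\eta G^+}2+\sqrt{2n_qB}.$$
This is where the separation into levels is used: the approximation term $B$ is not multiplied by $\eta$.

Now sum over $q$, using $\sum_q\sqrt{n_q}\le\sqrt{|\mathcal Q|T}$. Add (8) and the omitted round, each round costing at most one. Substituting $\eta=\sqrt{KT/G}$ bounds the sum of $\mathrm{reg}_t$ over the audit rounds of the stage by
$$C\Big(\ell\sqrt{KTG}+\ell^3\sqrt{KT\bar D/G}+\ell\sqrt{KT\bar D}\Big).$$

*Step 4: summing over stages.* The guesses are $1,2,4,\dots,G_{\max}$. The first two terms above form geometric series, and the third occurs at most $C\ell$ times. By (6), on the good event,
$$\sum_{t\in\mathcal A}\mathrm{reg}_t\le C\ell\sqrt{KT(1+\mathcal E)}+C\ell^3\sqrt{KT\bar D}.$$
The complement of the good event contributes at most one to the expectation. Jensen's inequality and (5) prove Theorem 1. ∎

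### A.2 Proof of Lemma 1

Number the rounds $1,\dots,n$, and let $\mathbf V_t$ and $\Gamma_t$ be the values after round $t$. Define $K\times K$ matrices
$$\mathbf B_t:=\boldsymbol\Psi_t\mathbf V_{t-1}^{-1}\boldsymbol\Psi_t^\top,\qquad \mathbf H_{ts}:=\boldsymbol\Psi_t\mathbf V_{t-1}^{-1}\boldsymbol\Psi_s^\top\quad(s<t).$$
Let $\mathbf H$ be the strictly lower block-triangular matrix with blocks $\mathbf H_{ts}$. All these matrices are deterministic, and
$$S=\boldsymbol\xi^\top\mathbf H\boldsymbol\xi,\qquad \operatorname{tr}\mathbf B_t=\lambda_t\le\min\{1,q\sqrt\Gamma\}.$$

*Step 1: bounds on $\mathbf H$.* We claim that
$$\|\mathbf H_{ts}\|_{\rm op}\le\sqrt{\lambda_t\lambda_s},\qquad \sum_{s<t}\|\mathbf H_{ts}\|_F^2\le\lambda_t,\qquad \sum_{t>s}\|\mathbf H_{ts}\|_F^2\le2\lambda_s.\tag{10}$$
The first bound follows by splitting $\mathbf V_{t-1}^{-1}$ into square roots and using $\mathbf V_{t-1}\succeq\mathbf V_{s-1}$. The second follows from $\sum_{s<t}\boldsymbol\Psi_s^\top\boldsymbol\Psi_s\preceq\mathbf V_{t-1}$. For the third, the Woodbury identity and $\mathbf B_t\preceq\mathbf I$ give
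$$\mathbf V_{t-1}^{-1}-\mathbf V_t^{-1}=\mathbf V_{t-1}^{-1}\boldsymbol\Psi_t^\top(\mathbf I+\mathbf B_t)^{-1}\boldsymbol\Psi_t\mathbf V_{t-1}^{-1}\succeq\tfrac12\mathbf V_{t-1}^{-1}\boldsymbol\Psi_t^\top\boldsymbol\Psi_t\mathbf V_{t-1}^{-1}.$$
Summing over $t>s$ yields $\sum_{t>s}\mathbf H_{ts}^\top\mathbf H_{ts}\preceq2\boldsymbol\Psi_s\mathbf V_s^{-1}\boldsymbol\Psi_s^\top\preceq2\mathbf B_s$, and we take traces.

Next, Lemma 3 and $\mathbf B_t\preceq\mathbf I$ imply that every $\mathbf z=(\mathbf z_1,\dots,\mathbf z_n)$ satisfies
$$\|\mathbf z-\mathbf H\mathbf z\|^2\le2\min_{\mathbf u}\Big\{\|\mathbf u\|^2+\sum_t\|\mathbf z_t-\boldsymbol\Psi_t\mathbf u\|^2\Big\}.\tag{11}$$
Taking $\mathbf u=0$ shows that $\|\mathbf H\|_{\rm op}\le1+\sqrt2\le3$. This bound holds for every ordering of the contexts, and it replaces covariance concentration.

*Step 2: the mean.* Let $\boldsymbol\mu:=\mathbb E\boldsymbol\xi$. Then $\mu_t(a)=\sqrt{w_tp_t(a)}\,r_t(a)$ at level $q$, and $\mu_t(a)=0$ otherwise. Thus $\|\boldsymbol\mu\|^2=E$.

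Let $\theta$ attain the minimum in (1), and take $\mathbf u=\sqrt q\,(\theta,-1)$. At level $q$,
$$(\boldsymbol\mu_t-\boldsymbol\Psi_t\mathbf u)(a)=\sqrt{w_tp_t(a)}\,\big(f(x_t,a)-\langle\theta,\phi_m(x_t,a)\rangle\big).$$
Since $w_tp_t(a)\le q$, inequality (11) gives $\|\boldsymbol\mu-\mathbf H\boldsymbol\mu\|^2\le2q(1+KD_m)$. Also,
$$\boldsymbol\mu^\top\mathbf H\boldsymbol\mu=E-\boldsymbol\mu^\top(\boldsymbol\mu-\mathbf H\boldsymbol\mu)\ge\tfrac12E-\tfrac12\|\boldsymbol\mu-\mathbf H\boldsymbol\mu\|^2.$$
Therefore
$$\tfrac12E-q(1+KD_m)\le\boldsymbol\mu^\top\mathbf H\boldsymbol\mu\le3E.\tag{12}$$

*Step 3: the fluctuations.* The vectors $\boldsymbol\varepsilon_t:=\boldsymbol\xi_t-\boldsymbol\mu_t$ are independent and centered. The matrix $\mathbb E\boldsymbol\xi_t\boldsymbol\xi_t^\top$ is diagonal with entries at most one, so $\mathbb E\boldsymbol\varepsilon_t\boldsymbol\varepsilon_t^\top\preceq\mathbf I$. Since $\|\boldsymbol\xi_t\|^2\le2/q$, we also have $\|\boldsymbol\varepsilon_t\|^2\le8/q$. With $\mathbf v:=(\mathbf H+\mathbf H^\top)\boldsymbol\mu$,
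$$S-\boldsymbol\mu^\top\mathbf H\boldsymbol\mu=\mathbf v^\top\boldsymbol\varepsilon+\boldsymbol\varepsilon^\top\mathbf H\boldsymbol\varepsilon.$$

Set $y:=5\ell$. The linear term has variance at most $\|\mathbf v\|^2\le36E$. By (10), $\|\mathbf v_t\|\le3\sqrt{\lambda_tE}$, so $|\mathbf v_t^\top\boldsymbol\varepsilon_t|\le9\,\Gamma^{1/4}\sqrt E$. Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$|\mathbf v^\top\boldsymbol\varepsilon|\le15\,y\,\Gamma^{1/4}\sqrt E\le\tfrac14E+225\,y^2\sqrt\Gamma.$$

For the quadratic term, apply Lemma 4 with $g_{ts}(\mathbf e,\mathbf e')=\mathbf e^\top\mathbf H_{ts}\mathbf e'$ on the ball of radius $\sqrt{8/q}$. By (10) and $\lambda_t\le q\sqrt\Gamma$, its parameters satisfy
$$\kappa_1\le8\sqrt\Gamma,\qquad\kappa_2^2\le16\sqrt\Gamma,\qquad\kappa_3^2\le\sum_t\lambda_t\le\Gamma.$$
As $\Gamma\ge1$, we obtain $|\boldsymbol\varepsilon^\top\mathbf H\boldsymbol\varepsilon|\le Cy^2\sqrt\Gamma$ with probability at least $1-e^{-y}$. Together with (12), this proves part (i) when $c_0$ is large enough.

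*Step 4: the potential.* Since $\lambda_t\le1$, we have $\lambda_t\le2\log(1+\lambda_t)\le2\log\det(\mathbf I+\mathbf B_t)$. By Lemma 3,
$$\Gamma\le1+2\log\det(\mathbf I+\boldsymbol\Psi\boldsymbol\Psi^\top),$$
where $\boldsymbol\Psi$ stacks the maps $\boldsymbol\Psi_t$. Its rows are the vectors $(\phi_m(x_t,a),\hat y_t(a))$, multiplied by numbers in $[0,1]$. Shrinking or deleting rows cannot increase this determinant. The last feature adds a rank-one matrix of trace at most $KT$ to the Gram matrix. Hence
$$\Gamma\le1+2\log\det(\mathbf I+\mathbf K_m)+2\log(1+KT)\le3(D_m+\ell).$$

If $w_t<1$, then $\lambda_t=\min\{1,q\sqrt{\Gamma_{t-1}}\}$. At most $\min\{T,\Gamma\}\le\sqrt{T\Gamma}$ rounds have $\lambda_t=1$. In each remaining round with $w_t<1$, the bound $\Gamma_t\le2\Gamma_{t-1}$ gives
$$\sqrt{\Gamma_t}-\sqrt{\Gamma_{t-1}}=\frac{q\sqrt{\Gamma_{t-1}}}{\sqrt{\Gamma_t}+\sqrt{\Gamma_{t-1}}}\ge\frac q3.$$
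There are thus at most $3\sqrt\Gamma/q$ such rounds. This proves part (ii). ∎

## Appendix B. Proofs of the corollaries

**Proof of Corollary 1.** Use one feature map for each partition of $[0,1]^d$ into congruent boxes with dyadic sides $h_1,\dots,h_d\in[1/(2T),1]$. There are at most $(2+\log_2T)^d$ such partitions. Each map has one block of coordinates for every pair of an arm and a box. The block for $a$ and the box containing $x$ lists the monomials of degree less than $\bar\beta$, after the box is rescaled to $[0,1]^d$. All other blocks are zero.

Suppose that the contexts meet $N$ boxes of some partition. Suppose also that on each box, every $f(\cdot,a)$ is within $\epsilon\le1$ of such a polynomial. That polynomial is bounded by $2$ on the box. By equivalence of norms, its rescaled coefficients are bounded by a constant $C(d,\bar\beta)$. We can therefore take $\|\theta\|^2\le CKN$ in (1). The Gram matrix has rank at most $CKN$ and trace at most $CKT$. Thus $D\le CKN\ell+T\epsilon^2$, and Theorem 1 gives
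$$R_T=\widetilde O\big(K\sqrt{NT}+\sqrt K\,T\epsilon\big).\tag{13}$$
This bound is trivially true when $\epsilon>1$.

For (a), use cubes of side $h$, so that $N\le h^{-d}$ and $\epsilon=Lh^\beta$. Take $h$ within a factor of two of $h^*=(L^2T)^{-1/(2\beta+d)}$. If $h^*>1$, the choice $h=1$ gives $\widetilde O(\sqrt T)$. If $h^*<1/T$, the claimed bound is at least $T$. Part (b) follows in the same way from $N=O(h^{-d_0})$.

For (c), let $\delta=T^{-1/(2+\sigma)}$. Take $h_i\in(\delta^{1/\beta_i}/2,\delta^{1/\beta_i}]$ for $i\in J$, and $h_i=1$ otherwise. These sides are available because $\delta^{1/\beta_i}\ge\delta^\sigma\ge1/T$. Then $N\le2^d\delta^{-\sigma}$ and $\epsilon\le d\delta$, and (13) gives the claim. ∎

**Proof of Corollary 2.** For (a), use the maps $T\phi_m$. The parameter $\theta/T$ shows that $D\le1+d_*\log(1+KT^3)$. For (b), use the maps $\phi_m/\sqrt{\alpha'}$ for all dyadic $\alpha'\in[T^{-2},1]$. A choice $\alpha'\in[\alpha,2\alpha]$ gives $D\le\log\det(\mathbf I+\mathbf K_m/\alpha)+2\alpha\|f\|_{\mathcal H_m}^2$. Theorem 1 yields both claims. ∎

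## Appendix C. Proof of Theorem 2

Both lower bounds come from one construction. Fix an integer $N\ge1$ and $\Delta\in(0,1/40]$, and let $\rho:=10\Delta$. A context is a pair $(i,\mathbf v)$, consisting of a *cell* $i\in[N]$ and a unit vector $\mathbf v\in\mathbb R^2$. For $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_i\in\mathbb R^2$ and $\|\theta_i\|\le\rho$, rewards are Bernoulli with means
$$f_\theta((i,\mathbf v),1)=\tfrac12+\Delta,\qquad f_\theta((i,\mathbf v),2)=\tfrac12+\langle\theta_i,\mathbf v\rangle.\tag{14}$$

**Lemma 2.** *There is a reactive rule for choosing contexts, not depending on $\theta$, with the following property. Every policy has regret at least $10^{-7}N/\Delta$ at $\theta=0$, or regret at least $T\Delta/2$ at some $\theta$ with all $\|\theta_i\|=\rho$.*

### C.1 From Lemma 2 to the theorem

*Part (c).* Take $N=\lfloor d/2\rfloor$. Represent $(i,\mathbf v)$ by $x^1=0$ and by the vector $x^2$ that has $\mathbf v$ in its $i$th pair of coordinates and zeros elsewhere. Then (14) belongs to the linear class, and $\theta=0$ gives constant rewards. In particular, Lemma 2 implies $R^{\rm lin}>0$. If $R^{\rm lin}\le T/120$, choose $\Delta=3R^{\rm lin}/T$. The second alternative of Lemma 2 is then excluded, so $R^{\rm const}\ge10^{-7}NT/(3R^{\rm lin})$.

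*Part (a).* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported in $(0,1)^d$, and equal to one on $[1/3,2/3]^d$. The map
$$F(x):=\chi(x)\,(\cos6\pi x_1,\ \sin6\pi x_1)$$
takes every value on the unit circle. Split $[0,1]^d$ into $N=h^{-d}$ cubes with lower corners $z_i$, where $1/h$ is an integer. Set
$$f(x,1)=\tfrac12+\Delta,\qquad f(x,2)=\tfrac12+\sum_i\big\langle\theta_i,F((x-z_i)/h)\big\rangle.$$
Each context $(i,\mathbf v)$ in (14) is realized by a point of cube $i$.

The summands have disjoint supports, so the derivatives of order $j$ of the sum are at most $C_j\rho h^{-j}$. Let $k=\lceil\beta\rceil-1$. At distance $r$, the remainder of the Taylor polynomial of degree $k$ is at most
$$C\rho\min\{(r/h)^k,(r/h)^{k+1}\}\le C\rho\,(r/h)^\beta.$$
Thus $f\in\Sigma(\beta,L)$ when $1/h=\lfloor(L/(C\rho))^{1/\beta}\rfloor$. For $\Delta$ below a constant depending on $(\beta,d,L)$, this integer is positive and $N\ge c\Delta^{-d/\beta}$. As before, $R^\beta>0$. Taking $\Delta=3R^\beta/T$ in Lemma 2 gives $R^{\rm const}\ge c\Delta^{-1-d/\beta}$, which is (a).

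*Part (b), necessity.* Let $s:=\inf_{\beta\in\mathcal B}\vartheta(\beta)$. Constant rewards lie in every Hölder class, so $R^{\rm const}\le T^{s+o(1)}$. If $\vartheta(\beta)<1$, part (a) gives
$$s\ge(1-\vartheta(\beta))(1+d/\beta).$$
This also holds when $\vartheta(\beta)=1$, and rearranging gives (4). In particular, $\vartheta(\beta)\ge1-s$ for every $\beta$, so $s\ge1/2$.

*Part (b), sufficiency.* Run EXP4 (Auer et al., 2002) on a finite set of maps $g$ from contexts to arms. Use a prior $\omega$, a learning rate $\alpha$, and the loss estimates $\hat c_t(a)=(1-Y_t)\mathbb 1\{A_t=a\}/p_t(a)$. The exponential weights inequality for nonnegative losses gives, on every sample path and for every $g$,
$$\sum_t\langle p_t,\hat c_t\rangle-\sum_t\hat c_t(g(x_t))\le\frac{\log(1/\omega_g)}\alpha+\frac\alpha2\sum_{t,a}p_t(a)\hat c_t(a)^2.$$
Taking conditional expectations given the past and $x_t$ shows that the expected regret to $g$ is at most $\log(1/\omega_g)/\alpha+\alpha T$. This remains valid for reactive contexts.

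For each dyadic $h\in[1/(2T),1]$, include the greedy maps of the piecewise polynomials of Appendix B on cubes of side $h$, with coefficients in $[-C,C]\cap T^{-1}\mathbb Z$. Let the prior be uniform over $h$ and then over the coefficients. If $Lh^\beta\le1$, some included map loses at most $2Lh^\beta+C/T$ at every context, and has $\log(1/\omega_g)\le Ch^{-d}\log T$. With $\alpha=T^{s-1}$,
$$R^\beta\le T^s+CT^{1-s}h^{-d}\log T+2LTh^\beta+C.$$
Taking $h$ within a factor of two of $T^{-s/(\beta+d)}$ gives (4). ∎

### C.2 Proof of Lemma 2

*Step 1: the adversary.* Let $\nu$ be the uniform distribution on the circle of radius $\rho$. Consider a cell in which arm 2 has been pulled $k$ times, with directions $\mathbf v_1,\dots,\mathbf v_k$. Let $\epsilon_j=1$ if the $j$th of these rewards was one, and $\epsilon_j=-1$ otherwise. Define
$$Z_k(\mathbf u):=\prod_{j\le k}\big(1+2\epsilon_j\langle\mathbf u,\mathbf v_j\rangle\big),\qquad W_k:=\int(Z_k-1)^2\,d\nu.$$
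The adversary chooses, by a fixed rule, a unit vector $\mathbf v_{k+1}$ orthogonal to $\int\mathbf u\,Z_k(\mathbf u)\,d\nu(\mathbf u)$. It presents this cell and direction until arm 2 is pulled again.

A cell is *retired* when $W_k$ first exceeds $1/100$. The adversary starts in cell 1 and moves to the next cell upon each retirement. If cell $N$ is retired, it stays there and continues to choose directions by the same rule.

*Step 2: exact indistinguishability.* The orthogonality condition gives $\int Z_{k+1}\,d\nu=\int Z_k\,d\nu$, so $\int Z_k\,d\nu=1$ on every sample path. The likelihood ratio of a history under $\theta$, relative to $\theta=0$, is the product over cells of the current values $Z^{(i)}(\theta_i)$.

Draw the $\theta_i$ independently from $\nu$. The integrated likelihood ratio is identically one. Hence the history has exactly the same law under this mixture as under $\theta=0$. Moreover, the posterior of $\theta_i$ has density $Z^{(i)}$ with respect to $\nu$.

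*Step 3: regret in an unretired cell.* At the current context $(i,\mathbf v)$, the posterior mean rewards are $\frac12+\Delta$ and $\frac12$. Whichever arm is played, its posterior expected regret is at least the posterior mean of $(\langle\theta_i,\mathbf v\rangle-\Delta)_+$. We have $\int\langle\mathbf u,\mathbf v\rangle_+\,d\nu=\rho/\pi$. If the cell is not retired, Cauchy–Schwarz bounds this regret below by
$$\frac\rho\pi-\rho\sqrt{W_k}-\Delta\ge\rho\Big(\frac1\pi-\frac15\Big)\ge\Delta.\tag{15}$$

*Step 4: retiring all cells is expensive.* Under $\theta=0$, generate the signs of each cell in advance as independent fair signs. For each $\mathbf u$, the sequence $Z_k(\mathbf u)$ is a martingale with $\mathbb EZ_k(\mathbf u)^2\le(1+4\rho^2)^k$. Thus $W_k$ is a nonnegative submartingale. For $n=\lfloor10^{-4}/\rho^2\rfloor$, Doob's inequality gives
$$\mathbb P\Big(\max_{k\le n}W_k>\tfrac1{100}\Big)\le100\big(e^{4\cdot10^{-4}}-1\big)\le\tfrac18.$$
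By Markov's inequality, with probability at least $3/4$, at least half the cells need more than $n$ pulls to retire. On this event, retiring all cells takes at least $5\cdot10^{-7}N/\Delta^2$ pulls of arm 2.

Each such pull costs $\Delta$ at $\theta=0$. Suppose that the regret at $\theta=0$ is less than $10^{-7}N/\Delta$. By Markov's inequality, the policy makes that many pulls with probability at most $1/5$. So with probability at least $1/2$, all $T$ rounds take place in unretired cells. By Step 2, the same holds under the mixture. Then (15) shows that the regret averaged over $\theta$ is at least $T\Delta/2$. ∎

## Appendix D. Technical lemmas

The first lemma is a block form of the ridge regression identity of Zhdanov and Kalnishkan (2013).

**Lemma 3.** *Let $\boldsymbol\Psi_1,\dots,\boldsymbol\Psi_n$ be bounded linear maps from a Hilbert space to $\mathbb R^k$, and let $\mathbf V_t=\mathbf I+\sum_{s\le t}\boldsymbol\Psi_s^\top\boldsymbol\Psi_s$. Define $\mathbf B_t$, $\mathbf H$ and $\boldsymbol\Psi$ as in Appendix A.2. For any $\mathbf z$, the residual $\mathbf e=\mathbf z-\mathbf H\mathbf z$ satisfies*
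$$\sum_t\mathbf e_t^\top(\mathbf I+\mathbf B_t)^{-1}\mathbf e_t=\min_{\mathbf u}\Big\{\|\mathbf u\|^2+\sum_t\|\mathbf z_t-\boldsymbol\Psi_t\mathbf u\|^2\Big\}.$$
*Moreover, $\prod_t\det(\mathbf I+\mathbf B_t)=\det(\mathbf I+\boldsymbol\Psi\boldsymbol\Psi^\top)$.*

*Proof.* We may restrict to the finite-dimensional span of the rows. Let $J_t$ be the objective with the sum stopped at $t$, and let $\mathbf u_t$ be its minimizer. Then $J_t(\mathbf u)=J_t(\mathbf u_t)+\|\mathbf u-\mathbf u_t\|_{\mathbf V_t}^2$ and $\mathbf e_t=\mathbf z_t-\boldsymbol\Psi_t\mathbf u_{t-1}$. Hence
$$J_t(\mathbf u_t)-J_{t-1}(\mathbf u_{t-1})=\min_{\mathbf v}\big\{\|\mathbf v\|_{\mathbf V_{t-1}}^2+\|\mathbf e_t-\boldsymbol\Psi_t\mathbf v\|^2\big\}=\mathbf e_t^\top(\mathbf I+\mathbf B_t)^{-1}\mathbf e_t.$$
Summing proves the first claim. The second follows from $\det\mathbf V_t=\det\mathbf V_{t-1}\det(\mathbf I+\mathbf B_t)$. ∎

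**Lemma 4** (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003). *Let $X_1,\dots,X_n$ be independent random vectors. For $s<t$, let $g_{ts}$ be bounded and measurable, with $\mathbb Eg_{ts}(x,X_s)=\mathbb Eg_{ts}(X_t,x)=0$ for all $x$. Define*
$$\kappa_1:=\max_{s<t}\|g_{ts}\|_\infty,\qquad\kappa_3^2:=\sum_{s<t}\mathbb Eg_{ts}(X_t,X_s)^2,$$
$$\kappa_2^2:=\max\Big\{\sup_{t,x}\sum_{s<t}\mathbb Eg_{ts}(x,X_s)^2,\ \sup_{s,x}\sum_{t>s}\mathbb Eg_{ts}(X_t,x)^2\Big\}.$$
*There is a universal constant $C$ such that, for every $y\ge1$, with probability at least $1-e^{-y}$,*
$$\Big|\sum_{s<t}g_{ts}(X_t,X_s)\Big|\le Cy^2(\kappa_1+\kappa_2+\kappa_3).$$

The published bound has the sharper form $C(\kappa_3\sqrt y+\kappa_4y+\kappa_2y^{3/2}+\kappa_1y^2)$. Here $\kappa_4$ is the $L^2$ operator norm of the array $(g_{ts})$, which is at most $\kappa_3$ by Cauchy–Schwarz.

**Lemma 5.** *For oblivious contexts, the forecaster of Section 2.2 satisfies $\mathbb E\sum_{t\notin\mathcal A}r_t(A_t)^2\le D+2\log M$.*

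*Proof.* All sums run over learning rounds. Fix $m$ and $\theta$ attaining $D$; both are deterministic. Write $g_t=\langle\theta,\phi_m(x_t,A_t)\rangle$. Apply Lemma 3 with $k=1$, rows $\phi_m(x_t,A_t)$ and targets $Y_t$, and denote the scalar $\mathbf B_t$ by $b_t$. The clipped ridge prediction has squared loss at most
$$\min\{1,e_t^2\}\le\frac{e_t^2}{1+b_t}+\frac{b_t}{1+b_t}\le\frac{e_t^2}{1+b_t}+\log(1+b_t).$$
Its total loss is therefore at most $\sum_t(Y_t-g_t)^2+\|\theta\|^2+\log\det(\mathbf I+\mathbf K_m)$.

Squared loss on $[0,1]$ is $\frac12$-exp-concave. The weighted average thus exceeds the total loss of each of its $M$ components by at most $2\log M$ (Cesa-Bianchi and Lugosi, 2006, Theorem 3.2). Finally, given the past, the coin and $A_t$, the difference $(Y_t-\hat y_t(A_t))^2-(Y_t-g_t)^2$ has mean $r_t(A_t)^2-(f(x_t,A_t)-g_t)^2$. Taking expectations and using (1) completes the proof. ∎
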